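# SpareChange: How Weak Can the Weak Signal Be in Correlation Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap similarity models are routinely used to decide which pairs an expensive model should examine. For correlation clustering, the existing analysis of this practice assumes that the cheap model never misses a similar pair. We determine what is achievable when it retrieves only an adversarially chosen fraction $\rho$ of each vertex's neighbors. With $Q$ expensive queries on $n$ vertices, the best additive error that can accompany an approximation ratio $\alpha$ is, up to logarithmic factors, $n^3/Q$, $n^2/\sqrt Q$, or zero. The transitions occur exactly at $\alpha=2/\rho-1$ and $\alpha=1+2\rho(1-\rho)/(2\rho-1)$, the second being infinite for $\rho\le1/2$. Thus any constant recall gives a polynomial improvement over having no cheap model, and a purely multiplicative guarantee is possible with near-linearly many queries if and only if recall exceeds one half. For $\rho\le2/3$ we attain the first threshold in polynomial time.

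## 1 Introduction

The most accurate way to compare two texts is often to give both to a large model, but a clustering pipeline cannot afford this for every pair. Budgeted Correlation Clustering (CC) models the difficulty by allowing only $Q$ similarity queries. The price is high: any constant approximation ratio must come with additive error $\Omega(n^3/Q)$ (García-Soriano et al., 2020).

Silwal et al. (2023) proposed adding a free but inaccurate oracle, such as an embedding model. Their algorithm, `KwikBucks`, has cost $3\,\mathrm{OPT}+\varepsilon n^2$ with few queries, provided the weak oracle returns a short list containing *every* true neighbor of each vertex. Their practical algorithm uses a ranking, which need not have this property, and they give no comparable guarantee for it. Yet in their experiments even poor rankings help. How good must the weak signal be, and what does a signal of a given quality buy?

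We answer this question in terms of *recall*, the fraction $\rho$ of a vertex's true neighbors that appear near the top of its ranking. Missed neighbors are harder to handle than spurious ones. One query exposes a spurious neighbor, while a missed neighbor could be anywhere. Worse, the retrieved edges may be exactly those that a good clustering cuts.

Our contributions are the following:

- **The optimal trade-off** between recall, approximation ratio, additive error and budget, up to logarithmic factors. It has three regimes, and we locate both boundaries exactly (Theorem 2.1).
- **An algorithm for arbitrary rankings**, whose guarantee degrades linearly with any shortfall in recall. It can use any offline CC algorithm as a black box (Theorem 2.2).
- **A polynomial-time algorithm** that attains the first boundary whenever $\rho\le2/3$, although CC is APX-hard (Theorem 3.1).
- **Matching lower bounds** for adaptive algorithms, which hold even if the weak signal has no false positives (Theorem 4.1).

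### 1.1 Related Work

**Correlation clustering** was introduced by Bansal et al. (2004) and is APX-hard (Charikar et al., 2005). `KwikCluster` is a 3-approximation (Ailon et al., 2008), and a recent preprint obtains a ratio just below $4/3$ (Azizeddin & Kipouridis, 2027). Given complete adjacency lists, multiplicative guarantees need only $\tilde O(n)$ probes (Assadi & Wang, 2022; Cohen-Addad et al., 2024; Cao et al., 2025). These algorithms sample uniformly random neighbors, which a weak signal supports only when its recall is perfect.

**Clustering under budget constraints** without a weak signal admits cost $3\,\mathrm{OPT}+O(n^3/Q)$ (Bressan et al., 2019; García-Soriano et al., 2020). Garg et al. (2026) settle the purely additive case $\alpha=1$, which we do not treat. The closest work to ours is Silwal et al. (2023), whose assumption corresponds to $\rho=1$. We know of no earlier analysis for adversarial recall $\rho<1$.

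**Clustering with unreliable side information** has also been studied under random errors, both for recovering a planted partition (Mazumdar & Saha, 2017) and for metric objectives (Bateni et al., 2024). In our setting both the graph and the errors are worst-case.

**Borrowed techniques.** Restricting attention to candidate pairs follows canopies (McCallum et al., 2000) and preclustering (Cohen-Addad et al., 2023). Sampling vertices at a rate inverse to their degree scale follows Assadi & Wang (2022). Our proxy graph combines relative regret estimation (Ailon et al., 2014) with de-sparsification (Assadi et al., 2025). Section 3 refines the swap analysis of Cohen-Addad et al. (2024), and Section 4 extends the random attachments of García-Soriano et al. (2020).

### 1.2 Preliminaries and Notation

The positive pairs form an unknown graph $G=(V,E)$ on $n$ vertices with degrees $d(v)$. We identify a graph $J$ with its edge set and its adjacency matrix, and write $J(S,S')=\mathbf 1_S^\top J\mathbf 1_{S'}$. Functions on vertices extend to sets by summation. The cluster of $v$ in a clustering $\mathcal C$ is $\mathcal C(v)$.

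**Definition 1.1** (Correlation Clustering). *$\mathrm{cost}_J(\mathcal C)$ counts the edges of $J$ between clusters and the non-edges inside clusters. We write $\mathrm{cost}=\mathrm{cost}_G$, and $\mathrm{OPT}$ for its minimum.*

**Definition 1.2** (Strong Oracle). *A query on a pair $uv$ reveals whether $uv\in E$.*

**Definition 1.3** (Weak Oracle). *Similarity scores for all pairs are free. They give each $v$ a ranking of the other vertices, with ties broken by index.*

We assume $n$ is large and $Q\le n^2$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

## 2 Theoretical Modelling of Imperfect Recall

Fix an integer *width* $1\le b\le n$. Let $h(v)$ be the number of neighbors of $v$ among the first $b\,d(v)$ vertices of its ranking. The algorithm is not told the degrees.

**Assumption 2.1** (Recall $\rho$). *Every vertex satisfies $h(v)\ge\rho\,d(v)$.*

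The assumption of Silwal et al. (2023) with noise parameter $\gamma$ gives $\rho=1$ at width $\lceil1+\gamma\rceil$. For an arbitrary signal, we measure the violation of Assumption 2.1 by $\mathrm{def}(v)=(\rho\,d(v)-h(v))_+$.

Put $\tau=(1-\rho)/\rho$ and define

$$\alpha_1=1+2\tau=\frac2\rho-1,\qquad \alpha_2=1+\frac{2\tau}{1-\tau^2}=1+\frac{2\rho(1-\rho)}{2\rho-1},$$

with $\alpha_2=\infty$ if $\rho\le1/2$. Let $\Delta^*$ be the infimum of the $\Delta\ge0$ for which some $Q$-query algorithm, on every instance satisfying Assumption 2.1, has cost at most $\alpha\,\mathrm{OPT}+\Delta$ with probability at least $2/3$. Running time is unrestricted in this definition.

**Theorem 2.1** (Main Theorem). *Fix $\rho\in(0,1]$ and $\alpha>1$. There are constants $c_0,C_0>0$ such that the following holds whenever $C_0bn\log^2n\le Q\le c_0n^2$.*

| Ratio | Lower bound on $\Delta^*$ | Upper bound on $\Delta^*$ |
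|---|---|---|
| $\alpha<\alpha_1$ | $\Omega(n^3/Q)$ | $O(n^3\log^2n/Q)$ |
| $\alpha_1<\alpha<\alpha_2$ | $\Omega(n^2/\sqrt Q)$ | $O(n^2\log n/\sqrt Q)$ |
| $\alpha>\alpha_2$ | $0$ | $0$ |

*If $n\le Q\le c_0bn$, the bounds of the first row hold regardless of $\alpha$.*

The regimes reflect two ways in which the signal can conceal a good cluster. First, it can detach individual vertices by showing only their edges that leave the cluster. Among $k$ clusters, placing such vertices takes about $nk$ queries. Abandoning them costs a factor $\alpha_1$, because the edges shown are mistakes that the optimum also pays for.

Second, the signal can break a cluster into large pieces and show no edges between them. Matching the pieces takes only about $k^2$ queries, since a few representatives of each suffice. Leaving them unmatched costs a factor $\alpha_2$. Our upper bounds show that these are the only obstacles.

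Our algorithm, `SpareChange`, first builds a graph $A$ of candidate pairs, with degrees $a(v)$. We call $A$ *$L$-sparse* if $a(v)\le L\,d(v)$ for all $v$. The algorithm then repeatedly runs an offline algorithm on an explicit proxy for $G\cap A$. For a small constant $\delta$, the parameters are

$$\eta=\frac{\delta^4}{32},\quad T=1+\Big\lceil\frac2\delta\ln\frac4\delta\Big\rceil,\quad L=\frac{4(T+1)}\eta\Big(\frac2\eta\Big)^T,\quad \xi=\frac\delta{100L},\quad s_0=\frac{4n\lambda}{\sqrt Q},$$

and $\lambda,\mu$ are sufficiently large constant multiples of $\log n$.

Let $\|x\|_a^2=\sum_va(v)x_v^2$. Given a clustering $\mathcal B$, we call a symmetric matrix $M$ supported on $A$ *$\xi$-small* if

$$|x^\top My|\le\xi\|x\|_a\|y\|_a\ \text{ for all }x,y,\qquad |M(v,B)|\le\xi\,a(v)\ \text{ for all }v\in V,\ B\in\mathcal B.$$

**Algorithm 1** `SpareChange`

1. $A\leftarrow$ `GetCandidates`, and $\mathcal B\leftarrow$ all singletons.
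2. Repeat $\lceil\log_2(2n^2/\delta)\rceil$ times: $\mathcal B\leftarrow$ `Offline`(`BuildProxy`$(A,\mathcal B)$).
3. Return $\mathcal B$. (Abort if the budget runs out.)

**Algorithm 2** `GetCandidates`

Start with $A$ empty. For each power of two $1\le s\le4n/\delta$, with $\lambda_s=\min(\lambda,s)$:

1. Make each vertex a *pivot* independently with probability $\lambda_s/s$.
2. Query $uv$ whenever $v$ is among the first $bs$ vertices ranked by $u$ and at least one of $u,v$ is a pivot.
3. If $s\ge s_0$, query all pairs of pivots.
4. Let $F_s$ be the graph of edges found in steps 2 and 3. Simultaneously delete all vertices that have more than $s$ neighbors in $F_s$, or whose number of pivot neighbors in $F_s$ is outside $[\eta\lambda_s,2\lambda_s]$.
5. Let $\mathrm{walk}_t(u,v)$ count the remaining walks from $u$ to $v$ with $t$ inner vertices, all pivots. For $u\ne v$, add $uv$ to $A$ if $\sum_{t=0}^T\mathrm{walk}_t(u,v)/(\eta\lambda_s)^t\ge1$.

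**Algorithm 3** `BuildProxy`$(A,\mathcal B)$

1. Query each $uv\in A$ independently with probability $p_{uv}=\min\{1,\mu/\min(a(u),a(v))\}$. Set $\hat H_{uv}=1/p_{uv}$ for the edges found, and $0$ elsewhere.
2. Minimize the affine function $\mathrm{cost}_X(\mathcal B)$ over $X\in[0,1]^A$, subject to $X-\hat H$ being $\xi$-small and $X_{uv}=\hat H_{uv}$ whenever $p_{uv}=1$.
3. Draw $n$ graphs, including each $uv$ independently with probability $X_{uv}$. Return the graph $H'$ among them that minimizes $\mathrm{cost}_{H'}(\mathcal B)$.

The pairs sampled by `BuildProxy` do not depend on $\mathcal B$, so all queries can be issued in two batches.

**Theorem 2.2.** *Fix $\rho\in(0,1]$, $\varepsilon>0$ and $\beta\ge1$, and suppose `Offline` is a $\beta$-approximation w.h.p. For every graph, every weak signal and every $Q\ge C_0bn\log^2n$, the output $\mathcal C$ of `SpareChange` satisfies, w.h.p.,*

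$$\mathrm{cost}(\mathcal C)\le(\beta\alpha_1+\varepsilon)\,\mathrm{OPT}+O\big(n^2\log n/\sqrt Q+\mathrm{def}(V)\big),$$

*and, if $\rho>1/2$,*

$$\mathrm{cost}(\mathcal C)\le(\beta\alpha_2+\varepsilon)\,\mathrm{OPT}+O(\mathrm{def}(V)).$$

*Apart from the calls to `Offline`, the running time is polynomial.*

*Proof Sketch.* Fix a near-optimal clustering. Within each cluster, any large set that the retrieved edges connect well becomes a clique of $A$. An extremal inequality shows that splitting the clusters into such sets costs a factor $\alpha_2$. In clusters of size at least $s_0$, step 3 of Algorithm 2 also joins the pieces. Only detached vertices are then lost, and the factor is $\alpha_1$.

Since $A$ is sparse, the proxy preserves the cost difference between any clustering and $\mathcal B$, up to a $\delta$ fraction of their costs. The error therefore shrinks geometrically as $\mathcal B$ improves. See Appendix A for the full proof. $\square$

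The ratio 3 of `KwikBucks` illustrates all three regimes.

**Corollary 2.3.** *Let $\alpha=3$, $b=O(1)$ and $Q=C_0bn\log^2n$. The optimal additive error is $\tilde\Theta(n^2)$ for $\rho<\frac12$, is $\tilde\Theta(n^{3/2})$ for $\frac12<\rho<\frac{\sqrt5-1}2$, and is zero for $\rho>\frac{\sqrt5-1}2$.*

## 3 The Final Polynomial-Time Algorithm

In polynomial time, Theorem 2.2 loses the offline factor $\beta$. Some loss is unavoidable near $\rho=1$, by APX-hardness. For weaker signals we can remove it from the first threshold.

**Theorem 3.1.** *Fix $\rho\in(0,1]$ and $\varepsilon>0$. For $Q\ge C_0bn\log^2n$, a polynomial-time algorithm with $Q$ queries returns, w.h.p., a clustering of cost at most*

$$(\max\{2,\alpha_1\}+\varepsilon)\,\mathrm{OPT}+O\big(n^2\log n/\sqrt Q+\mathrm{def}(V)\big).$$

For $\rho\le2/3$ the ratio is $\alpha_1+\varepsilon$, which matches Theorem 2.1. We make two modifications to Algorithm 1.

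**Replacing `Offline` by local search.** A *swap* removes a set of vertices from their clusters and makes it a new cluster. The usual analysis charges each edge cut by the benchmark an extra $1/2$ per endpoint, which gives ratio 2. This charge can be dropped at endpoints that are singletons. Our benchmark turns detached vertices into singletons, at a charge of $\tau$ per outgoing edge. Each endpoint therefore pays either $1/2$ or $\tau$, never both.

**Closing the candidate graph.** This argument needs detached vertices to have few candidate edges into their original clusters. We enlarge $A$ a constant number of times and show that one of the resulting graphs has this property. Appendix B gives the details.

## 4 Lower Bounds

**Theorem 4.1.** *Fix $\rho\in(0,1]$ and $\alpha>1$, and let $n\le Q\le c_0n^2$. If $\alpha<\alpha_1$, then $\Delta^*=\Omega(n^3/Q)$. If $\alpha<\alpha_2$, then $\Delta^*=\Omega(n^2/\sqrt Q)$. Both hold for every width, even if the weak scores are the adjacency matrix of a subgraph of $G$.*

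*Proof Sketch.* Take $k$ *host* cliques and a collection of *satellite* cliques. Join each satellite completely to a random host, and hide those edges. Then restore the recall of the satellites by adding visible noise edges, which every good clustering must almost entirely cut.

Single-vertex satellites give the ratio $\alpha_1$ and require about $nk$ queries. Satellites of $\tau$ times the host size give $\alpha_2$ and require about $k^2$ queries. In both cases the error at stake is of order $n^2/k$. See Appendix C. $\square$

## 5 Conclusion

We determined how the recall of a cheap signal governs the value of expensive queries in correlation clustering. The behavior exactly at the two thresholds remains open, as do the logarithmic gaps and the polynomial-time thresholds not covered by Theorem 3.1. Our constants grow quickly with $1/\varepsilon$, so a practical algorithm with these guarantees is also left to future work.

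## A Omitted Proofs of Section 2

We take $\delta\le1/100$ sufficiently small in terms of $\rho,\beta,\varepsilon$. Constants inside $O(\delta)$ depend only on $\rho$ and $\beta$. Other hidden constants may also depend on $\delta$.

### A.1 A Well-Connected Benchmark

A graph $J$ is *$\theta$-connected on $S$* if $J(S_1,S_2)\ge\theta|S_1||S_2|$ for every bipartition $(S_1,S_2)$ of $S$. Relative to a clustering, let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the neighbors of $v$ inside and outside its cluster.

**Lemma A.1.** *There is a clustering $\mathcal C^*$ of cost at most $(1+2\delta)\mathrm{OPT}$ with the following property. For each cluster $K$ with $|K|\ge2$, the graph $G$ is $\frac13$-connected on $K$, and every $v\in K$ has $|K|/6\le\mathrm{in}(v)\le d(v)\le2|K|/\delta$.*

*Proof.* Minimize $\mathrm{cost}(\mathcal C)+\delta\sum\mathrm{out}(v)$, where the sum is over vertices in non-singleton clusters. The penalty is at most $2\delta\,\mathrm{cost}(\mathcal C)$, which gives the cost bound.

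Splitting $K$ along a cut $(S_1,S_2)$ with $e$ edges changes the objective by at most $(2+2\delta)e-|S_1||S_2|$. Hence $e\ge|S_1||S_2|/3$, and in particular $\mathrm{in}(v)\ge|K|/6$. Isolating $v$ changes the objective by at most $(1+\delta)|K|-\delta\,\mathrm{out}(v)$. Hence $d(v)\le(2+1/\delta)|K|\le2|K|/\delta$. $\square$

From now on $\mathrm{in}$ and $\mathrm{out}$ refer to $\mathcal C^*$, so $\mathrm{out}(V)\le2\,\mathrm{cost}(\mathcal C^*)$.

Let $W$ consist of the edges $uv\in E$ such that $v$ is among the first $b\,d(u)$ vertices ranked by $u$, or vice versa. For $v\in K\in\mathcal C^*$ we have $\rho\,d(v)-\mathrm{def}(v)\le h(v)\le W(v,K)+\mathrm{out}(v)$. Rearranging gives

$$\mathrm{in}(v)\le\tau\,\mathrm{out}(v)+\frac{W(v,K)+\mathrm{def}(v)}\rho.\tag{1}$$

Call $K$ *large* if $|K|\ge s_0$. For large $K$, put $K_0=\{v\in K:W(v,K)\ge\delta|K|/2\}$, and call the vertices of $K\setminus K_0$ *detached*. A detached vertex has $W(v,K)\le3\delta\,\mathrm{in}(v)$, so (1) gives

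$$\mathrm{in}(v)\le(\tau+O(\delta))\,\mathrm{out}(v)+O(\mathrm{def}(v)).\tag{2}$$

### A.2 The Candidate Graph

**Lemma A.2.** *W.h.p., `GetCandidates` makes at most $Q/6+O(bn\log^2n)$ queries, $A$ is $L$-sparse, and for every $K\in\mathcal C^*$ the following sets are cliques of $A$:*

*(a) every $S\subseteq K$ with $|S|\ge\delta|K|$ on which $W$ is $\delta$-connected;*

*(b) the set $K_0$, if $K$ is large.*

*Proof.* For a fixed set $Y$ and scale $s$, the following hold w.h.p. They follow from Chernoff bounds when $s>\lambda$, and are immediate when $s\le\lambda$.

- If $|Y|\ge2\eta s$, then $Y$ has at least $\eta\lambda_s$ pivots.
- If $|Y|<\eta s/2$, then $Y$ has fewer than $\eta\lambda_s$ pivots.
- If $|Y|\le s$, then $Y$ has at most $2\lambda_s$ pivots.

We apply these facts to polynomially many sets, all fixed in advance.

*Queries.* W.h.p. scale $s$ has at most $2n\lambda/s$ pivots, and at most $2b\lambda$ of them lie among the first $bs$ entries of any ranking. So step 2 makes at most $4bn\lambda$ queries per scale. Step 3 makes at most $\sum_{s\ge s_0}2n^2\lambda^2/s^2\le Q/6$ queries in total.

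*Sparsity.* If $u$ survives step 4, then $s\le2d(u)/\eta$ and $\sum_v\mathrm{walk}_t(u,v)\le(2\lambda_s)^ts$. Thus scale $s$ gives $u$ at most $(T+1)(2/\eta)^Ts$ neighbors. Summing over scales gives $a(u)\le L\,d(u)$.

*Cliques.* Fix distinct $u,v$ that lie in a common set of type (a) or (b). In case (a), fix one such set $S$ and let $J=W$. In case (b), let $S=K$ and $J=G$. In both cases $J$ is $\delta$-connected on $S$, and each of $u,v$ has at least $\delta|S|/2$ $W$-neighbors in $S$.

Take the scale with $2|K|/\delta\le s<4|K|/\delta$, so that $\delta^2|S|/4\ge2\eta s$. Degrees in $K$ are at most $s$, so step 2 finds every $W$-edge in $K$ with a pivot endpoint. In case (b), step 3 runs as well. Hence in both cases all $J$-edges between pivots of $S$ are found. Every vertex of $S$ has at least $\delta|S|/2$ $J$-neighbors in $S$. It follows that $u$, $v$ and all pivots of $S$ survive step 4.

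Let $Y_0$ be the set of $W$-neighbors of $u$ in $S$, and let

$$Y_{j+1}=Y_j\cup\{x\in S:J(x,Y_j)\ge\delta|Y_j|/2\}.$$

By $\delta$-connectivity, each step absorbs at least a $\delta/2$ fraction of $S\setminus Y_j$. Therefore $|S\setminus Y_{T-1}|\le\delta|S|/4$.

Put $f_j(x)=\sum_{t\le j}\mathrm{walk}_t(x,u)/(\eta\lambda_s)^t$. We claim that $f_j(x)\ge1$ for every pivot $x\in Y_j$. This holds for $j=0$. A pivot in $Y_{j+1}\setminus Y_j$ has at least $\delta^2|S|/4$ $J$-neighbors in $Y_j$, and at least $\eta\lambda_s$ of them are pivots. Extending their walks by one step proves the claim for $j+1$.

Finally, $v$ has at least $\delta|S|/4$ $W$-neighbors in $Y_{T-1}$. The same extension gives $f_T(v)\ge1$, so $uv\in A$. $\square$

### A.3 Deriving the Two Thresholds

**Lemma A.3.** *If $0\le\tau\le1$ and $x_1,\dots,x_r>0$ sum to $1$, then*

$$\sum_ix_i\big(1-(1+\tau)x_i\big)_+\ \ge\ \frac{1-\tau^2}2\sum_ix_i(1-x_i).$$

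*Proof.* For $x\le1/2$ we have $1-(1+\tau)x\ge(1-\tau)(1-x)\ge\frac{1-\tau^2}2(1-x)$. So we may assume that $x=x_1>1/2$. Put $y=1-x$ and $q=\sum_{i>1}x_i^2\le y^2$. The left side minus the right side is

$$x(y-\tau x)_++y-(1+\tau)q-\tfrac{1-\tau^2}2(xy+y-q).$$

This decreases in $q$. At $q=y^2$ it equals $x(y-\tau x)_+-\tau y(y-\tau x)$, which is nonnegative because $x\ge\tau y$. $\square$

**Lemma A.4.** *Suppose the conclusion of Lemma A.2 holds. Then some clustering into cliques of $A$ has cost at most $(\alpha_1+O(\delta))\mathrm{OPT}+ns_0+O(\mathrm{def}(V))$. If $\rho>1/2$, some such clustering has cost at most $(\alpha_2+O(\delta))\mathrm{OPT}+O(\mathrm{def}(V))$.*

*Proof.* For the first claim, keep $K_0$ for each large $K$ and make all other vertices singletons. The cost rises by at most $ns_0+\sum_{v\text{ detached}}\mathrm{in}(v)$. Now apply (2).

For the second claim, fix $K\in\mathcal C^*$ and let $k=|K|$. Starting from $\{K\}$, repeatedly split a part along any cut with $W(S_1,S_2)<\delta|S_1||S_2|$. When no such cut remains, shatter the parts smaller than $\delta k$ into singletons. The final parts $S_i$, of sizes $k_i$, are cliques of $A$.

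Let $\Pi=\frac12\sum_ik_i(k-k_i)$ be the number of separated pairs, and let $m$ of them be non-edges. The refinement raises the cost by $\Pi-2m$.

The splits cut at most $\delta\Pi$ edges of $W$. If the shattered parts have total size $z$, they contain at most $\delta kz/2$ edges, while $\Pi\ge kz/4$. So at most $3\delta\Pi$ edges of $W$ are cut altogether.

Let $m_i$ and $w_i$ count the non-edges and the $W$-edges between $S_i$ and $K\setminus S_i$. Sum (1) over $S_i$, using $W(S_i,K)\le G(S_i,S_i)+w_i$ and $1/\rho-1=\tau$:

$$k_i(k-k_i)-m_i\le\tau\,G(S_i,S_i)+\tau\,\mathrm{out}(S_i)+\frac{w_i+\mathrm{def}(S_i)}\rho.$$

Since $G(S_i,S_i)\le k_i^2$, it follows that

$$k_i\big(k-(1+\tau)k_i\big)_+\le\tau\,\mathrm{out}(S_i)+m_i+\frac{w_i+\mathrm{def}(S_i)}\rho.$$

Sum over $i$ and apply Lemma A.3 with $x_i=k_i/k$. With $\kappa=1-\tau^2-6\delta/\rho>0$, we obtain

$$\kappa\Pi\le\tau\,\mathrm{out}(K)+2m+\mathrm{def}(K)/\rho.$$

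Subtracting $2\kappa m$ and using $\tau^2\le\tau$ gives

$$\Pi-2m\le\frac{2(\tau+6\delta/\rho)}\kappa\Big(\frac{\mathrm{out}(K)}2+m\Big)+\frac{\mathrm{def}(K)}{\kappa\rho}.$$

The leading factor is $\alpha_2-1+O(\delta)$. Over all $K$, the quantities $\mathrm{out}(K)/2+m$ sum to at most $\mathrm{cost}(\mathcal C^*)$. $\square$

### A.4 The Proxy Graph

This subsection applies to any $L$-sparse $A$, with $\xi=\delta/(100L)$. Let $H=G\cap A$ and

$$\mathrm{obj}(\mathcal C)=\mathrm{cost}_H(\mathcal C)+|E\setminus A|.$$

Then $\mathrm{obj}\ge\mathrm{cost}$, with equality for clusterings into cliques of $A$.

**Lemma A.5.** *W.h.p., `BuildProxy` makes $O(n\log n)$ queries, $H'-H$ is $3\xi$-small, and $\mathrm{cost}_{H'}(\mathcal B)\le(1+\xi)\mathrm{cost}_H(\mathcal B)$.*

*Proof.* The expected number of queries is at most $\mu\sum_{uv\in A}(1/a(u)+1/a(v))\le\mu n$, and a Chernoff bound applies.

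We use the matrix Bernstein inequality (Tropp, 2012). If $Y_e$ are independent, centered, symmetric $n\times n$ matrices with $\|Y_e\|\le R$ and $\|\sum_e\mathbb EY_e^2\|\le\sigma^2$, then

$$\Pr\Big[\big\|\textstyle\sum_eY_e\big\|\ge t\Big]\le2n\exp\big(-t^2/(2\sigma^2+2Rt/3)\big).$$

Let $M$ be either $\hat H-H$, or one of the graphs of step 3 minus $X$ (conditioned on $X$). Its entries for distinct pairs are independent and centered, and they vanish when $p_{uv}=1$. Otherwise their magnitudes and variances are at most $1/p_{uv}=\min(a(u),a(v))/\mu$.

The matrix with entries $M_{uv}/\sqrt{a(u)a(v)}$ therefore satisfies the hypothesis with $R=\sigma^2=1/\mu$. So does each scalar sum $M(v,B)/a(v)$. Vertices with $a(v)=0$ can be ignored. Hence $M$ is $(\xi/2)$-small w.h.p.

In particular, $H$ satisfies the smallness constraints of step 2 with slack. The ellipsoid method thus finds a feasible $X$ with $\mathrm{cost}_X(\mathcal B)\le\mathrm{cost}_H(\mathcal B)+2^{-n}$ in polynomial time. The triangle inequality shows that $H'-H$ is $3\xi$-small. By Markov's inequality and integrality, each of the $n$ graphs meets the cost bound with probability at least $\xi/3$, so w.h.p. one of them does. $\square$

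For a matrix $M$, write $M(\mathcal C)=\sum_{S\in\mathcal C}M(S,S)$.

**Lemma A.6.** *Let $M$ be $3\xi$-small. For any clustering $\mathcal C$ and any $Z\subseteq V$, with $\Gamma=\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal B)$,*

$$|M(\mathcal C)-M(\mathcal B)|\le\delta\Gamma,\qquad\Big|\sum_{v\in Z}M(v,\mathcal C(v))\Big|\le\delta\big(\Gamma+d(Z)\big).$$

*Proof.* Let $U$ be the set of vertices $v$ whose numbers of incident disagreements in $\mathcal C$ and in $\mathcal B$ sum to more than $d(v)/2$. Then $d(U)\le4\Gamma$. For $v\notin U$,

$$|\mathcal C(v)\cap\mathcal B(v)|>d(v)/2\ge|\mathcal C(v)\triangle\mathcal B(v)|.$$

Match a cluster of $\mathcal C$ to a cluster of $\mathcal B$ when their intersection contains more than half of each. Pair the unmatched clusters with $\emptyset$. For the resulting pairs $(S_i,B_i)$, put $x_i=\mathbf 1_{S_i}-\mathbf 1_{B_i}$.

Vertices outside $U$ lie in the support of no $x_i$, and vertices of $U$ lie in at most two supports. Hence $\sum_i\|x_i\|_a^2\le8L\Gamma$. As the entries of $x_i$ are in $\{0,\pm1\}$,

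$$|M(\mathcal C)-M(\mathcal B)|\le\sum_i\big|2x_i^\top M\mathbf 1_{B_i}+x_i^\top Mx_i\big|\le9\xi\sum_i\|x_i\|_a^2\le\delta\Gamma.$$

The second sum equals $\sum_i\mathbf 1_{Z\cap S_i}^\top M(\mathbf 1_{B_i}+x_i)$. Its magnitude is at most $3\xi\big(\frac32a(Z)+\frac12\sum_i\|x_i\|_a^2\big)\le\delta(\Gamma+d(Z))$. $\square$

### A.5 Completing the Proofs

*Proof of Theorem 2.2.* Lemmas A.2 and A.5 show that w.h.p. the budget suffices. Consider one iteration, and put

$$M=H'-H,\qquad R=\mathrm{obj}(\mathcal B)-\mathrm{cost}_{H'}(\mathcal B)\ge-\delta\,\mathrm{obj}(\mathcal B).$$

For every $\mathcal C$ we have $\mathrm{cost}_{H'}(\mathcal C)-\mathrm{cost}_H(\mathcal C)=|H'|-|H|-M(\mathcal C)$. Lemma A.6 therefore gives

$$|\mathrm{cost}_{H'}(\mathcal C)+R-\mathrm{obj}(\mathcal C)|\le\delta\big(\mathrm{obj}(\mathcal C)+\mathrm{obj}(\mathcal B)\big).\tag{3}$$

Let $\mathcal C'$ be either clustering of Lemma A.4, and let $\mathcal C$ be the output of `Offline`. Combining $\mathrm{cost}_{H'}(\mathcal C)\le\beta\,\mathrm{cost}_{H'}(\mathcal C')$ with (3) yields

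$$(1-\delta)\,\mathrm{obj}(\mathcal C)\le\beta(1+\delta)\,\mathrm{cost}(\mathcal C')+2\beta\delta\,\mathrm{obj}(\mathcal B).$$

Initially $\mathrm{obj}(\mathcal B)\le n^2$, so the final objective is at most $(\beta+O(\delta))\mathrm{cost}(\mathcal C')+\delta/2$. If $\mathrm{cost}(\mathcal C')=0$, the objective is zero by integrality. Otherwise the last term is absorbed by the $O(\delta)$ term. Lemma A.4 finishes the proof. $\square$

*Proof of Theorem 2.1.* Let `Offline` be exhaustive search, so $\beta=1$. Theorem 2.2 gives the upper bounds in the last two rows.

For the first row, apply the second bound of Theorem 2.2 with recall parameter $1$ and width $b'=\Theta(Q/(n\log^2n))$. Vertices of degree at least $n/b'$ have $\mathrm{def}(v)=0$ under any ranking. Hence $\mathrm{def}(V)\le n^2/b'=O(n^3\log^2n/Q)$. If the budget does not allow $b'\ge1$, the trivial error bound $n^2$ suffices.

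The lower bounds are proved in Appendix C. $\square$

## B Omitted Proofs of Section 3

### B.1 Closing the Candidate Graph

Write $A[u]$ for the closed neighborhood of $u$ in $A$. The *closure* of an $L$-sparse graph $A$ adds every pair $uv$ with

$$\sum_{x\in A[u]\cap A[v]}\frac1{|A[x]|}\ge\frac{\delta^2}{6L}.$$

For fixed $u$, the left sides sum over $v$ to $|A[u]|$, and isolated vertices stay isolated. So the closure is $(18L^2/\delta^2)$-sparse.

A vertex $x$ of a large cluster $K$ has $|A[x]|\le3L|K|/\delta$. The closure therefore contains $uv$ whenever $|A[u]\cap A[v]\cap K|\ge\delta|K|/2$.

Let $A_0$ be the output of `GetCandidates`, and obtain $A_{r+1}$ by closing $A_r$ twice, updating $L$ each time. This takes no queries. For large $K$, define

$$K_{r+1}=K_r\cup\{v\in K:A_r(v,K_r)\ge\delta|K|/2\}.$$

By induction, $K_r$ is a clique of $A_r$: the first closure joins each new vertex to all of $K_r$, and the second joins the new vertices to one another.

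Let $\Lambda=\sum_{v\text{ detached}}\mathrm{in}(v)$. The sets $K_{r+1}\setminus K_r$ are disjoint and consist of detached vertices. So some $0\le r<\lceil1/\delta\rceil$ has $\sum_K\mathrm{in}(K_{r+1}\setminus K_r)\le\delta\Lambda$.

Fix this $r$ for the analysis, and let $A$, $L$, $H$ and $\mathrm{obj}$ refer to $A_r$. Each $v\in K\setminus K_{r+1}$ has $H(v,K_r)\le3\delta\,\mathrm{in}(v)$. Consequently,

$$\sum_{K\text{ large}}H(K\setminus K_r,K_r)\le4\delta\Lambda.\tag{4}$$

Call the nonempty sets $K_r$ *cores*, and let $Z$ be the set of all other vertices. Let $\mathcal C'$ consist of the cores and the singletons of $Z$. Then $\mathrm{obj}(\mathcal C')=\mathrm{cost}(\mathcal C')\ge d(Z)/2$.

For a pair $e$ separated by $\mathcal C'$, put $\omega(e)=1-|e\cap Z|/2$. For other pairs put $\omega(e)=0$. Define

$$\Psi=\mathrm{cost}(\mathcal C')+\sum_{e\in H}\omega(e).$$

Using (4) and then (2),

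$$\begin{aligned}\Psi&\le\mathrm{cost}(\mathcal C^*)+ns_0+\sum_{v\in Z\text{ detached}}\mathrm{in}(v)+\tfrac12\mathrm{out}(V\setminus Z)+2\delta\Lambda\\&\le\big(\max\{2,\alpha_1\}+O(\delta)\big)\mathrm{OPT}+ns_0+O(\mathrm{def}(V)).\end{aligned}\tag{5}$$

### B.2 Local Search on the Proxy

We use the following result of Arora et al. (1999). For fixed $\zeta>0$, a quadratic polynomial on $\{0,1\}^N$ with quadratic coefficients $O(1)$ and linear coefficients $O(N)$ can be maximized to within $\zeta N^2$ in polynomial time.

Let $\mathrm{gain}(S)$ be the decrease in $\mathrm{cost}_{H'}$ from swapping in $S$. The search first applies improving moves of a single vertex, to an existing or a new cluster, until none remains.

At that point, for $S\subseteq A[u]$, the gain is a quadratic polynomial in $\mathbf 1_S$. Its quadratic coefficients lie in $[-2,2]$, and its linear coefficients are $\mathrm{gain}(\{v\})\le0$. Vertices with linear coefficient below $-2|A[u]|$ never help, so we replace them by dummy variables.

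For each $u$, we maximize this polynomial with $\zeta=\delta^4/(9L^2)$. If an improving swap is found, we apply it and resume. There are at most $n^2$ improvements, so the search takes polynomial time. Let $\mathcal C$ be its output.

**Lemma B.1.** $\sum_{\text{cores }S}\mathrm{gain}(S)\le7\delta\big(\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C')\big)$.

*Proof.* Let $S=K_r$. Choose $u\in S$ minimizing $g=|\mathcal C(u)\triangle S|$. Since $S\subseteq A[u]$, termination gives $\mathrm{gain}(S)\le\zeta|A[u]|^2\le\delta^2|K|^2$.

The swap amounts to moving $S\setminus\mathcal C(u)$ into $\mathcal C(u)$ and moving $\mathcal C(u)\setminus S$ to a new cluster. None of these $g$ vertex moves improves the cost by itself. Their joint effect differs from the sum of their separate effects only on pairs of moved vertices, and by at most 3 per pair. So $\mathrm{gain}(S)\le2g^2$ as well.

If $|S|\ge|K|/2$, the geometric mean of the two bounds gives

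$$\mathrm{gain}(S)\le3\delta g|S|\le3\delta\sum_{v\in S}|\mathcal C(v)\triangle\mathcal C'(v)|.$$

Otherwise $d(K\cap Z)\ge|K|^2/12$ by Lemma A.1, so $\mathrm{gain}(S)\le12\delta^2d(K\cap Z)$.

Now sum over the cores, using $d(Z)\le2\,\mathrm{cost}(\mathcal C')$ and $\sum_v|\mathcal C(v)\triangle\mathcal C'(v)|\le2(\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C'))$. $\square$

*Proof of Theorem 3.1.* For each $r<\lceil1/\delta\rceil$, run the loop of Algorithm 1 on $A_r$, with the corresponding $\xi,\mu$ and with local search as `Offline`. Consider one iteration for the value of $r$ fixed above.

Swapping in a cluster of $\mathcal C'$ makes every pair touching it agree with $\mathcal C'$, and changes no other pair. Add the gains of the cores with weight $1$ and the nonpositive gains of the singletons of $Z$ with weight $1/2$. Each pair $e$ is then counted with weight $1+\omega(e)$. If $\chi$ indicates disagreement with $H'$, we obtain

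$$\sum_e(1+\omega(e))\big(\chi_{\mathcal C}(e)-\chi_{\mathcal C'}(e)\big)\le\sum_{\text{cores }S}\mathrm{gain}(S).$$

For a graph $J$, let $\Phi(J)$ be the total $\omega$-weight of its edges inside clusters of $\mathcal C$. A pair with $\omega(e)>0$ has $\chi_{\mathcal C'}(e)>\chi_{\mathcal C}(e)$ only if it is such an edge of $H'$. Therefore

$$\mathrm{cost}_{H'}(\mathcal C)\le\mathrm{cost}_{H'}(\mathcal C')+\Phi(H')+\sum_{\text{cores }S}\mathrm{gain}(S).\tag{6}$$

Let $\mathcal C\wedge\mathcal C'$ be the common refinement, whose cost is at most $\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C')$. We have

$$2\Phi(J)=J(\mathcal C)-J(\mathcal C\wedge\mathcal C')-\sum_{v\in Z}J(v,\mathcal C(v)).$$

Applying Lemma A.6 to $\mathcal C$ and to $\mathcal C\wedge\mathcal C'$ shows that

$$\Phi(H')\le\Phi(H)+O(\delta)\big(\mathrm{obj}(\mathcal C)+\Psi+\mathrm{obj}(\mathcal B)\big).$$

Also $\mathrm{obj}(\mathcal C')+\Phi(H)\le\Psi$. Together with (3), (6) and Lemma B.1, this gives

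$$\mathrm{obj}(\mathcal C)\le(1+O(\delta))\Psi+O(\delta)\,\mathrm{obj}(\mathcal B).$$

The quantity $\Psi$ is a multiple of $1/2$ and does not depend on the iteration. As in the proof of Theorem 2.2, the final objective is at most $(1+O(\delta))\Psi$. By (5), this is the required bound.

It remains to choose among the $\lceil1/\delta\rceil$ outputs. The cost difference of two clusterings is a sum of $\pm1$ terms over the pairs on which they differ, and the number of those pairs is at most the sum of the two costs. By Hoeffding's inequality, $O(\delta^{-4}\log n)$ random queries among them estimate the difference to within $\delta^2$ times that sum, w.h.p. Comparing the outputs in turn therefore loses a total factor of $1+O(\delta)$.

All stages after `GetCandidates` use $O(n\log^2n)$ queries in total. $\square$

## C Omitted Proofs of Section 4

*Proof of Theorem 4.1.* We use instances of type 1 for $\alpha<\alpha_1$ and of type 2 for $\alpha<\alpha_2$. In both cases $\tau>0$. For type 2 we may also assume $\tau<1$: if $\rho\le1/2$, replace it by a value slightly above $1/2$ for which $\alpha<\alpha_2$ still holds.

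**Construction.** Let $D$ be a large constant integer, $k$ a multiple of $2^{D+1}$, and $t\ge1$ an integer. Until $D$ is fixed below, hidden constants depend only on $\rho$. Set:

| Type | $x_0$ | $y_0$ | Satellite size $y$ | Slots per host $\ell$ |
|---|---|---|---|---|
| 1 | $\lfloor\tau D\rfloor$ | $1$ | $1$ | $t$ |
| 2 | $\lfloor\tau(D-3)/(1-\tau^2)\rfloor$ | $\lfloor\tau(x_0-1)\rfloor$ | $y_0t$ | $1$ |

There are $k$ host cliques of size $x=x_0t$ and $N=k\ell/2$ satellite cliques of size $y$. Assign the satellites to distinct slots uniformly at random, and join each satellite completely to its host. These are the *hidden* edges.

On the $Ny=ky_0t/2$ satellite vertices, place a $Dt$-regular *noise* graph. It consists of disjoint $D$-dimensional hypercubes in which each vertex is replaced by a block of $t$ vertices and each edge by a complete bipartite graph. This graph is bipartite with equal sides. Put half of the satellites on each side, so that no noise edge lies inside a satellite.

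Pad with isolated vertices to reach $n$. The weak score is $1$ on clique edges and noise edges, and $0$ elsewhere. It is independent of the assignment.

**Recall.** It suffices that each vertex has at most $\tau$ times as many hidden edges as edges of score $1$. A host vertex has at most $y_0t\le\tau(x-1)$ hidden edges. A satellite vertex has $x_0t$ hidden edges and $y-1+Dt$ edges of score $1$. In type 1, we have $x_0\le\tau D$. In type 2, we have $y-1+Dt\ge(\tau x_0+D-3)t\ge x_0t/\tau$.

**The optimum.** Let $\nu=NyDt/2$ be the number of noise edges. There are $(2x_0/D)\nu$ hidden edges. Clustering each host with its satellites shows that $\mathrm{OPT}\le(1+1/D)\nu$. The term $\nu/D$ covers pairs of satellites that share a host in type 1.

All degrees are at most $(x_0+y_0+D)t$. A cluster with more than $\sigma=2(x_0+y_0+D)t+1$ vertices is therefore improved by shattering it. So we may assume that the algorithm never outputs one. Note that $\sigma=O(Dt)=O(x)$.

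**Almost all noise edges are cut.** Let $S$ be the set of satellite vertices in an output cluster. Let $w_i$ be the fraction of block $i$ that lies in $S$, so that $w=\sum_iw_i=|S|/t=O(D)$. Let $u_i$ be the sum of $w_j$ over blocks $j$ adjacent to $i$.

Distinct hypercube vertices have at most two common neighbors, so $\sum_iu_i^2\le Dw+2w^2$. By Cauchy–Schwarz, the number of noise edges in $S$ is

$$\frac{t^2}2\sum_iw_iu_i\le\frac{t|S|}2\sqrt{D+2w}.$$

Summing over clusters, only $O(D^{-1/2})\nu$ noise edges are uncut.

**Almost all hidden edges are cut.** Suppose $Nk\ge DQ$, and fix the algorithm's coins. For satellite $i$, let $q_i$ count the queries between it and host vertices, and let $f_i$ be the uncut fraction of its hidden edges.

Condition on the slots of all other satellites. More than half of the slots are free, so each host receives satellite $i$ with probability at most $2/k$. Consider the reference run in which all queries between satellite $i$ and hosts are answered negatively. With $r=\lceil k/\sqrt D\rceil$, one of the following occurs:

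1. The true host is touched by the first $r$ such queries of the reference run. This has probability at most $2r/k$.
2. The real run has $q_i>r$.
3. The real run coincides with the reference run.

The output of the reference run is fixed, and it places each satellite vertex with at most $\sigma$ host vertices. So the third case contributes at most $2\sigma/(kx)$ to $\mathbb Ef_i$. Hence

$$\mathbb Ef_i\le\frac{2r}k+\frac{\mathbb Eq_i}r+\frac{2\sigma}{kx}.$$

Since $\sum_iq_i\le Q\le Nk/D$ and $k\ge D$, the average of $\mathbb Ef_i$ over $i$ is $O(D^{-1/2})$. By Markov's inequality, with probability at least $1/2$ the output has cost at least

$$\big(1-O(D^{-1/2})\big)\big(1+2x_0/D\big)\nu.$$

As $D\to\infty$, the coefficient of $\nu$ tends to $\alpha_1$ in type 1 and to $\alpha_2$ in type 2. Fix $D$ large enough that this cost is at least $\alpha\,\mathrm{OPT}+\Omega(\nu)$. By averaging, every randomized algorithm incurs this cost with probability at least $1/2$ on some fixed instance.

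**Parameters.** Take $t=\lfloor n/(k(x_0+y_0))\rfloor$. As long as $t\ge1$, we have $\nu=\Theta(n^2/k)$.

In type 1, $Nk=\Theta(nk)$. So some $k=\Theta(Q/n)$ ensures $Nk\ge DQ$, and then $\nu=\Theta(n^3/Q)$. In type 2, $Nk=k^2/2$. So some $k=\Theta(\sqrt Q)$ suffices, and then $\nu=\Theta(n^2/\sqrt Q)$. In both cases $t\ge1$ when $Q\le c_0n^2$. $\square$

*Proof of the last assertion of Theorem 2.1.* Let $n\le Q\le c_0bn$. Use the type 1 instance built for a recall value small enough that its first threshold exceeds $\alpha$. Every non-isolated vertex has degree at least $t=\Omega(n^2/Q)$, which is at least $n/b$ when $c_0$ is small. At width $b$, every ranking then has recall $1$, so Assumption 2.1 holds for the given $\rho$. Hence $\Delta^*=\Omega(n^3/Q)$. The upper bound was proved in Section A.5. $\square$
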